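\documentclass[11pt,a4paper]{article}
\usepackage[lmargin=1.1in,rmargin=1.1in,tmargin=0.8in,bmargin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\It}{\mathrm{It}_\delta}
\newcommand{\QED}{\hspace*{\fill}\rule{2.5mm}{2.5mm}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\QED\par\medskip}

\title{Lower bounds for the inner iteration\\ of the GenEO method for Saddle Point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

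\begin{abstract}
The GenEO saddle point solver of Nataf and Tournier applies its Schur complement preconditioner by an inner Krylov iteration. We prove that this iteration is in general neither scalable nor robust, even in exact arithmetic. Consider homogeneous elasticity with Lam\'e coefficients $\mu\le\lambda\le\infty$ and Taylor-Hood elements on a periodic box in dimension $d=2,3$, covered by $N$ translates of a fixed subdomain. Assume that the coarse vectors are independent and that the threshold avoids finitely many values. Then, for all but an arbitrarily small fraction of the boxes with comparable sides, the iteration count for a point source has the exact order $\min(\sqrt{\lambda/\mu},\,N^{1/(d+1)})$. For a layered beam with a contrast exponential in $N$, the worst case count in the energy norm is of order $N$. We also bound the constant left open in the lightweight version of the method, and we show that for this version one sparse coupled coarse problem replaces the inner iteration exactly.
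\end{abstract}

\section{Introduction}
\label{sec:introduction}

A parallel solver for incompressible flows or rubber-like solids is scalable only if each of its nested loops is.

Many domain decomposition (DD) methods for these problems rely on a coarse problem that couples velocity and pressure, see e.g.,~\cite{Klawonn:1998,Pavarino:2002,Heinlein:2019}. Nataf and Tournier~\cite{NT:2023,NT:2022} took another route in order to handle arbitrary heterogeneities. They build two GenEO coarse spaces~\cite{Spillane:2014}, one for each type of unknowns, and solve the two coarse problems separately. Their method applies to
\begin{equation}
\label{eq:saddle}
{\mathcal A}:=\begin{pmatrix} A & B^T\\ B & -C\end{pmatrix},\qquad S:=C+BA^{-1}B^T\,,
\end{equation}
where $A$ is symmetric positive definite (SPD), $B$ has full rank and $C$ is positive semidefinite. The Schur complement $S$ is spectrally equivalent to $S_0+S_1$, where $S_0$ comes from the first coarse space and $S_1$ is a sum of local Schur complements. The second coarse space yields a preconditioner $M$ for $S_1$, and $S$ is preconditioned by $N_S:=S_0+M$.

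The control of the condition number of $N_S^{-1}S$ is the main theoretical result of~\cite{NT:2023}, and nothing below affects it. But $N_S^{-1}$ is applied by an inner Krylov method preconditioned by $M^{-1}$, and no bound is given for the length of this loop. In the steel-rubber test of~\cite{NT:2023} it stays close to $11$ iterations up to $16\,800$ subdomains. It is thus natural to ask whether the theory extends to the inner loop. We know of no previous analysis of this question.

The answer is negative. For a homogeneous incompressible material, $S$ behaves like a mass matrix whereas $S_1$ behaves like a Laplacian. The $j$-th largest eigenvalue of $M^{-1}N_S$ is then of order $(N/j)^{2/d}$ for $j\le N$. The classical treatment of outliers~\cite{Axelsson:1986} gives convergence in $O(N^{1/(d+1)})$ steps, fewer than the $N^{1/d}$ suggested by the condition number. Our main result is the matching lower bound for most periodic boxes.

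Such a lower bound cannot follow from spectral equivalences: a spectrum with the same two-sided estimates could consist of $O(\log N)$ distinct values. The closest results we know concern conjugate gradients (CG) for power law spectra. Hanke~\cite{Hanke:1996} treats two exponents for which the orthogonal polynomials are explicit. Velikanov and Yarotsky~\cite{Velikanov:2022} construct a slow operator for every exponent, and their rate corresponds formally to our $1/(d+1)$. The potential theory of~\cite{Beckermann:2001,Beckermann:2017} gives upper bounds and asymptotic convergence factors from an eigenvalue distribution. Here the operator is imposed by the DD method, its eigenvalues are not explicit, and the tolerance is fixed. We prove that enough eigenvalues are separated by averaging over the shape of the box, an idea borrowed from the study of pair correlations on flat tori~\cite{Sarnak:1997}. A sampling argument for entire functions then shows that the Krylov method stagnates.

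In \S~\ref{sec:method}, we recall the method and we bound a constant $\gamma$ for which~\cite{NT:2023} has no estimate. In \S~\ref{sec:homogeneous}, we determine the order of the inner iteration count for a homogeneous material on most periodic boxes, jointly in $N$ and $\lambda/\mu$ (Theorem~\ref{th:main}, under Assumption~\ref{as:periodic}). The result holds even if $S_1$ is inverted exactly. In \S~\ref{sec:beam}, we construct a layered beam with exponentially large contrast for which CG needs of order $N$ steps (Theorem~\ref{th:beam}). In \S~\ref{sec:direct}, we remove the inner loop by coupling the two coarse problems.

\section{Preconditioning of the Schur complement}
\label{sec:method}

\subsection{Definition of the preconditioner}

We follow~\cite{NT:2023}, where our matrix $M$ is denoted $M_{S_1}$. Let $(R_i)_{1\le i\le N}$ be the restrictions of the primal unknowns to overlapping subdomains. The columns of $R_0^T$ are local vectors that form a basis of a coarse space $V_0$. We set
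\[
M_A^{-1}:=\sum_{i=0}^N R_i^TA_i^{-1}R_i\,,\qquad A_i:=R_iAR_i^T\,.
\]
With the GenEO choice of $V_0$, the matrices $M_A$ and $A$ are spectrally equivalent. The constants depend only on a threshold and on the number of neighbours and the multiplicity of the subdomains~\cite{Spillane:2014}.

For $1\le i\le N$, let $\tilde R_i$ be the restriction to a set of dual unknowns which contains the support of the range of $BR_i^T$, and let $\tilde B_i:=\tilde R_iBR_i^T$. We are given diagonal matrices $\tilde D_i$ and positive semidefinite matrices $\tilde C_i$ such that
\[
\sum_{i=1}^N\tilde R_i^T\tilde D_i\tilde R_i=I\,,\qquad C\le\sum_{i=1}^N\tilde R_i^T\tilde C_i\tilde R_i\le\tilde k_1C\,.
\]
With $B_0:=BR_0^T$ and $T_i:=\tilde C_i+\tilde B_iA_i^{-1}\tilde B_i^T$, we define
\[
\boxed{S_0:=B_0A_0^{-1}B_0^T\,,\qquad S_1:=\sum_{i=1}^N\tilde R_i^TT_i\tilde R_i\,.}
\]
Then $S_0+S_1$ is spectrally equivalent to $S$, and
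\begin{equation}
\label{eq:S1var}
(S_1p,p)=\sum_{i=1}^N(\tilde C_i\tilde R_ip,\tilde R_ip)+\sum_{i=1}^N\ \max_{0\ne v\in\mathrm{Im}\,R_i^T}\frac{(Bv,p)^2}{(Av,v)}\,.
\end{equation}

The second coarse space depends on a threshold $\tau>0$. Let $K_i:=\tilde D_i\tilde R_iS_1\tilde R_i^T\tilde D_i$, and let $(p_{il})_l$ be a basis that is orthogonal for both $K_i$ and $T_i$. A vector $p_{il}$ is selected if $T_ip_{il}=0$ or if its eigenvalue $(K_ip_{il},p_{il})/(T_ip_{il},p_{il})$ exceeds $\tau$. The selected vectors span $\tilde W_i$, and $\xi_i$ is the projection on $\tilde W_i$ along the other vectors. We set
\[
L_i:=\sum_{l\text{ not selected}}\frac{p_{il}\,p_{il}^T}{(T_ip_{il},p_{il})}\,,\qquad L:=\sum_{i=1}^N\tilde R_i^T\tilde D_iL_i\tilde D_i\tilde R_i\,,
\]
so that $I-\xi_i=L_iT_i$ and $L_i=L_iT_iL_i=(I-\xi_i)T_i^\dag(I-\xi_i^T)$. Let the columns of $Z$ be local vectors that form a basis of $\tilde W_0:=\sum_i\tilde R_i^T\tilde D_i\tilde W_i$, and let
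\[
E:=Z^TS_1Z\,,\qquad Q:=ZE^{-1}Z^T\,.
\]
The balanced and the lightweight preconditioners of~\cite[\S~3.2.2]{NT:2023} are
\begin{align}
M^{-1}&:=Q+(I-QS_1)\,L\,(I-S_1Q)\,,\label{eq:balanced}\\
M^{-1}&:=Q+L\,.\label{eq:light}
\end{align}
In~\cite{NT:2023}, formula~\eqref{eq:balanced} is written with $T_i^\dag$ in place of $L_i$. This is the same matrix since $(I-QS_1)\tilde R_i^T\tilde D_i\xi_i=0$. In both cases the preconditioner for $S$ is
\[
\boxed{N_S:=S_0+M\,.}
\]

\subsection{Spectral bounds for $M$}

Let $k_0$ be the maximum over $i$ of the number of $j$ such that $\tilde D_i\tilde R_iS_1\tilde R_j^T\tilde D_j\neq0$, and let $\bar\tau:=\max(1,k_0\tau)$. The analysis of~\eqref{eq:light} in~\cite{NT:2023} stops at the constant
\[
\gamma:=\max_{p\ne0}\frac{\|\Pi p\|_{S_1}^2}{\|p\|_{S_1}^2}\,,\qquad \Pi:=\sum_{i=1}^N\tilde R_i^T\tilde D_i\xi_i\tilde R_i\,.
\]
It can be estimated in the way the coarse component is in~\cite{Spillane:2014}, by writing it as a difference. The bound for~\eqref{eq:balanced} in the next lemma is classical~\cite{Spillane:2013,Dolean:2015}.

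\begin{lemma}
\label{lem:gamma}
Assume that $S_1$ is SPD. Then $\gamma\le(1+\sqrt{\bar\tau})^2$. The spectrum of $M^{-1}S_1$ lies in $[1,\bar\tau]$ for~\eqref{eq:balanced} and in $[1/(1+\gamma),\,1+\bar\tau]$ for~\eqref{eq:light}.
\end{lemma}
\begin{proof}
If each $y_i$ belongs to the range of $L_i$, then
\begin{equation}
\label{eq:colour}
\Big\|\sum_i\tilde R_i^T\tilde D_iy_i\Big\|_{S_1}^2\le k_0\sum_i(K_iy_i,y_i)\le\bar\tau\sum_i(T_iy_i,y_i)\,.
\end{equation}
The choice $y_i=L_i\tilde D_i\tilde R_iG$ gives $\|LG\|_{S_1}^2\le\bar\tau(LG,G)$, hence $L\le\bar\tau S_1^{-1}$. We also have $Q\le S_1^{-1}$.

Now take $y_i=(I-\xi_i)\tilde R_ip$. Then $\sum_i(T_iy_i,y_i)\le\|p\|_{S_1}^2$ and $\Pi p=p-\sum_i\tilde R_i^T\tilde D_iy_i$, so that~\eqref{eq:colour} gives the bound on $\gamma$. For $G=S_1p$, the Cauchy-Schwarz inequality yields
\begin{equation}
\label{eq:stable}
\|p\|_{S_1}^2=(G,\Pi p)+\sum_i(\tilde D_i\tilde R_iG,y_i)\le\big(\sqrt\gamma\,(QG,G)^{1/2}+(LG,G)^{1/2}\big)\,\|p\|_{S_1}\,.
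\end{equation}
Thus $S_1^{-1}\le(1+\gamma)(Q+L)$, which settles~\eqref{eq:light}. For~\eqref{eq:balanced}, $M^{-1}S_1$ is the identity on $\tilde W_0$. If $p$ is $S_1$-orthogonal to $\tilde W_0$, then $QG=0$ and $(M^{-1}G,G)=(LG,G)$. This number is at most $\bar\tau\|p\|^2_{S_1}$, and at least $\|p\|_{S_1}^2$ by~\eqref{eq:stable}.
\end{proof}

Hence $N_S$ is spectrally equivalent to $S$ for both versions.

\subsection{The inner iteration}

Only $M^{-1}$ is available, and Algorithm~1 of~\cite{NT:2023} solves $N_Sp=G$ by a Krylov method preconditioned by $M^{-1}$. We assume exact arithmetic and a zero initial guess. After $k$ steps the residual is $q(N_SM^{-1})G$, where $q$ is a real polynomial of degree at most $k$ with $q(0)=1$. For a tolerance $0<\delta<1$ we set
\[
\boxed{\It(G):=\min\big\{\deg q\ \big|\ q(0)=1,\ \|q(N_SM^{-1})G\|\le\delta\,\|G\|\big\}\,.}
\]
Two norms are considered. With the Euclidean norm, $\It(G)$ is the iteration count of right-preconditioned GMRES. With the $N_S^{-1}$ norm, it is that of preconditioned CG stopped on the energy norm of the error. In each norm it is a lower bound for any other method that uses the same Krylov spaces. The matrix $M^{-1}N_S=I+M^{-1}S_0$ is diagonalizable with at most $\dim(V_0)+1$ distinct eigenvalues, all in $[1,\infty)$, so that
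\begin{equation}
\label{eq:rank}
\It(G)\le\dim(V_0)+1\,.
\end{equation}
Every vector $G$ does occur: for the right hand side $(0,-G)$ of the saddle point system, it is the first vector to which $N_S^{-1}$ is applied.

\section{Inner iteration for a homogeneous material}
\label{sec:homogeneous}

\subsection{Model problem and main result}

Let $d\in\{2,3\}$. We fix a $\Z^d$-periodic simplicial mesh of $\R^d$, the Taylor-Hood element $P_2$--$P_1$, and a bounded reference subdomain whose integer translates cover all the unknowns. The partitions of unity are translates of fixed ones. A \emph{box of size $n$} is a torus
\[
\Omega=\prod_{\alpha=1}^d\R/n_\alpha\Z\,,\qquad n\le n_\alpha<2n\,,
\]
with integer sides. There are $n^d$ such boxes, and each has $N=n_1\cdots n_d$ subdomains. This is a weak scaling setting. We suppose that $n$ is larger than a fixed number, so that the local problems do not wrap around the torus. The forms are
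\[
(Av,v)=\int_\Omega2\mu\,|\varepsilon(v)|^2\,,\qquad(Bv,p)=-\int_\Omega p\operatorname{div}v\,,\qquad(Cp,p)=\int_\Omega\frac{p^2}{\lambda}\,,
\]
and $\tilde C_i$ is $\lambda^{-1}$ times a fixed SPD local mass matrix. The iteration count depends only on the ratio $\lambda/\mu$. We take $\mu=1$ and $1\le\lambda\le\infty$, where $\lambda=\infty$ is the Stokes problem.

On a torus, $A$ vanishes on constants, and so does $S_1$ when $\lambda=\infty$. All the operators commute with integer translations. They therefore preserve the orthogonal complements of the $\Z^d$-periodic vectors, and all global inverses are taken on these complements. We denote by $\HH$ the complement for the pressure. The proof of Lemma~\ref{lem:gamma} applies on $\HH$ without change.

\begin{assumption}[coarse spaces]
\label{as:periodic}
\
\begin{itemize}
\item $V_0$ is the direct sum of the translates of a fixed local space, and $M_A$ is spectrally equivalent to $A$ uniformly in the box.
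\item The threshold $\tau$ is fixed. For $\lambda=\infty$, it is not an eigenvalue of the pencil $(K_i,T_i)$, and the sum that defines $\tilde W_0$ is direct.
\end{itemize}
\end{assumption}
The spectral equivalence is what GenEO provides, and the condition on $\tau$ excludes finitely many values. The sums are automatically direct if, for instance, the partitions of unity take only the values $0$ and $1$.

In this section, the constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on the fixed data above. They do not depend on the box, on $\lambda$, or on any parameter introduced below.

Let $G_*\in\HH$ be a \emph{point source}: the unit vector of one pressure node minus the average of its $N$ translates.

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as:periodic} hold, and let $M$ be given by~\eqref{eq:balanced}, by~\eqref{eq:light} or by $M=S_1$. Let $\delta,\beta\in(0,1)$. For both norms the following holds, with a constant $c>0$ that depends only on $\delta$, $\beta$ and the fixed data.
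\begin{itemize}
\item[(i)] For every box and every $G\in\HH$,
\[
\It(G)\lesssim\min\big(\sqrt\lambda,\,N^{1/(d+1)}\big)\,\log(2/\delta)\,.
\]
\item[(ii)] For every $n$ and $\lambda$, at least $(1-\beta)n^d$ of the $n^d$ boxes of size $n$ satisfy
\[
\boxed{\It(G_*)\ge c\,\min\big(\sqrt\lambda,\,N^{1/(d+1)}\big)\,.}
\]
\item[(iii)] Every box satisfies $\It(G_*)\ge c\,\min(\sqrt\lambda,\,N^{1/(2d)})$.
\end{itemize}
\end{theorem}
Part (i) is proved in \S~\ref{sub:spectrum}, and parts (ii) and (iii) in \S~\ref{sub:lower}.

\subsection{Spectrum of the inner operator}
\label{sub:spectrum}

We write $\|\cdot\|_0$ for the $L^2(\Omega)$ norm. The mesh being fixed, it is equivalent to the Euclidean norm of the nodal values.

\begin{lemma}
\label{lem:laplace}
For every pressure $p$ we have $(S_1p,p)\simeq\|\nabla p\|_0^2+\lambda^{-1}\|p\|_0^2$. For $p\in\HH$ we have $(N_Sp,p)\simeq\|p\|_0^2$.
\end{lemma}
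\begin{proof}
The first sum in~\eqref{eq:S1var} is $\simeq\lambda^{-1}\|p\|_0^2$. In the second one, $(Bv,p)=\int v\cdot\nabla p$. A local velocity satisfies $\|v\|_0^2\lesssim(Av,v)$ by the Poincar\'e and Korn inequalities. Since the overlap is bounded, the second sum is $\lesssim\|\nabla p\|_0^2$.

Conversely, let $e$ be an edge with unit tangent $t_e$, and let $\phi_e\ge0$ be the quadratic basis function of its midpoint. The derivative $t_e\cdot\nabla p$ is constant on the support of $\phi_e$, so that
\begin{equation}
\label{eq:bubble}
(B(\phi_et_e),p)=(t_e\cdot\nabla p)\int\phi_e\,.
\end{equation}
Each midpoint lies in a subdomain, and each subdomain has a bounded number of them. Hence the second sum is $\gtrsim\sum_e(t_e\cdot\nabla p)^2\gtrsim\|\nabla p\|_0^2$.

For the second claim, $N_S\simeq S$ by Lemma~\ref{lem:gamma}, and clearly $(Sp,p)\lesssim\|p\|_0^2$. The converse is Verf\"urth's argument~\cite{Verfurth:1984}. A pressure $p\in\HH$ has zero mean. Let $v:=\nabla\Delta^{-1}p$, so that $\|\nabla v\|_0=\|p\|_0$, and let $v_h$ be its Cl\'ement interpolant. Then $\|\nabla v_h\|_0+\|v-v_h\|_0\lesssim\|p\|_0$ and
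\[
\|p\|_0^2=\int p\operatorname{div}v_h-\int\nabla p\cdot(v-v_h)\lesssim\big(\|p\|_S+\|\nabla p\|_0\big)\|p\|_0\,.
\]
We conclude with $\|\nabla p\|_0\lesssim\|p\|_{S_1}\lesssim\|p\|_S$.
\end{proof}

The set of \emph{frequencies} of a box is
\[
\Theta:=\big\{(2\pi j_\alpha/n_\alpha)_{1\le\alpha\le d}\ \big|\ j\in\Z^d\big\}\cap(-\pi,\pi]^d\setminus\{0\}\,.
\]
As the origin is excluded, we have for all $\rho>0$
\begin{equation}
\label{eq:weyl}
\#\{\theta\in\Theta\ |\ |\theta|\le\rho\}\lesssim N\rho^d\,.
\end{equation}
The discrete Fourier transform splits the complexification of $\HH$ into blocks indexed by $\Theta$. The block $\theta$ consists of the pressures that are multiplied by $e^{\mathrm i\theta\cdot m}$ under the translation by $m\in\Z^d$. We identify them with their nodal values in one period cell. The blocks have a fixed dimension, are invariant under our operators, and are mutually orthogonal for both norms. A hat denotes the block of an operator or of a vector.

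\begin{lemma}
\label{lem:block}
The largest eigenvalue $\sigma(\theta)$ of $\hat M^{-1}\hat N_S$ satisfies $\sigma(\theta)\simeq(|\theta|^2+\lambda^{-1})^{-1}$. The other eigenvalues are $\lesssim1$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:gamma} and~\ref{lem:laplace}, the Rayleigh quotient is $\simeq\|p\|_0^2/(\|\nabla p\|_0^2+\lambda^{-1}\|p\|_0^2)$. The Fourier series of a function of the block is supported in $\theta+2\pi\Z^d$. Hence $\|\nabla p\|_0\ge|\theta|\,\|p\|_0$ on the block, and $\|\nabla p\|_0\ge\pi\|p\|_0$ if the coefficient at $\theta$ vanishes. The nodal interpolant of the plane wave of frequency $\theta$ satisfies $\|\nabla p\|_0\lesssim|\theta|\,\|p\|_0$. The min-max principle gives the result.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}\,(i)}
Let $\sigma_*$ be a large enough constant times $\min(\lambda,N^{2/(d+1)})$. By Lemma~\ref{lem:block} and~\eqref{eq:weyl}, the number of eigenvalues above $\sigma_*$ is zero if $\lambda\le N^{2/(d+1)}$, and is $\lesssim N^{1/(d+1)}$ otherwise. As in~\cite{Axelsson:1986}, we take the product of the factors $1-z/\sigma$ over these eigenvalues $\sigma$. It is bounded by one on $[1,\sigma_*]$. We multiply it by the Chebyshev polynomial of $[1,\sigma_*]$, normalized at $0$, of degree $O(\sqrt{\sigma_*}\log(2/\delta))$. This proves (i), since $N_SM^{-1}$ is self-adjoint for the $N_S^{-1}$ inner product and the two norms are equivalent by Lemma~\ref{lem:laplace}.\QED

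\subsection{Distribution of the large eigenvalues}
\label{sub:distribution}

The lower bound depends on the location of the numbers $\sqrt{\sigma(\theta)}$ on the real line. We first show that they are close to the values of a smooth function.

\begin{lemma}
\label{lem:symbol}
There is a function $g$, independent of the box and of $\lambda$, which is smooth and positive in a neighbourhood of $\{0\}\times(\R^d\setminus\{0\})\times\{0\}$, such that $g(0,\cdot,0)$ is positively homogeneous of degree one and
\begin{equation}
\label{eq:symbol}
\sqrt{\sigma(\theta)}=\frac{x}{g(1/x,\,x\theta,\,x/\sqrt\lambda)}+O(1/x)\,.
\end{equation}
This holds uniformly when $x\theta$ lies in a fixed compact subset of $\R^d\setminus\{0\}$ and $x>0$ is such that $1/x$ and $x/\sqrt\lambda$ are small enough.
\end{lemma}
\begin{proof}
Let $\eta:=\lambda^{-1/2}$ and $\zeta:=(\theta,\eta)\in\R^{d+1}$. The matrices $K_i$ and $T_i$ are affine in $\eta^2$.

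We first check that $Z$ and $L$ can be taken analytic in $\eta$ near $0$. Let $\mathcal K:=\ker\tilde D_i\cap\ker\tilde B_i^T$, and let $\mathcal K'$ be its orthogonal complement for the local mass matrix. These two spaces are orthogonal for $K_i$ and $T_i$, and $\tilde D_i\mathcal K=0$. So restricting the local eigenproblem to $\mathcal K'$ changes neither $\tilde W_0$ nor $L$. By Lemma~\ref{lem:laplace}, $S_1$ is positive on locally supported pressures, whence $\ker K_i=\ker\tilde D_i$. Thus $K_i+T_i$ is SPD on $\mathcal K'$ at $\eta=0$. On $\mathcal K'$, $\xi_i$ is the spectral projection of $(K_i+T_i)^{-1}T_i$ for the eigenvalues below $1/(1+\tau)$. This number is not an eigenvalue at $\eta=0$, so $\xi_i$ is analytic. So is $L_i$, which is the inverse of the form $T_i$ on the range of $I-\xi_i$.

We build $Z$ from an analytic basis of $\tilde W_i\cap\mathcal K'$. The matrix $\tilde D_i$ is injective on this space, since $K_i$ is positive on it. By Assumption~\ref{as:periodic}, $R_0^T$ is injective and so is $Z$ at $\eta=0$. For $M=S_1$ we simply take $Z=I$ and $L=0$ in~\eqref{eq:light}.

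The blocks of the local operators $A$, $B$, $R_0^T$, $S_1$, $Z$ and $L$ are trigonometric polynomials in $\theta$ that do not depend on the box. They are analytic in $\zeta$ near $0$. The blocks of $Z$ and $R_0^T$ are injective at $\zeta=0$, hence uniformly injective nearby. The frequencies of all boxes are dense, so the following estimates extend by continuity from the frequencies to all small $\theta\ne0$. By Lemma~\ref{lem:laplace}, Korn's inequality on the torus and the proof of Lemma~\ref{lem:block}, we have
\[
\hat E\gtrsim|\zeta|^2\,,\qquad\hat A_0\gtrsim|\theta|^2\,,\qquad t(\zeta):=\operatorname{tr}(I+\hat M^{-1}\hat S_0)\simeq|\zeta|^{-2}\,.
\]
For $z\in\ker\hat E(0)$, the smooth nonnegative function $z^*\hat E(\zeta)z$ vanishes at $0$, so it is $O(|\zeta|^2)$. Hence $\det\hat E\simeq|\zeta|^{2\nu}$ with $\nu:=\dim\ker\hat E(0)$. In the same way $\det\hat A_0\simeq|\theta|^{2\nu'}$ for some integer $\nu'$. The matrix $\hat E^{-1}$ occurs at most twice in each term of $\hat M^{-1}$. The functions
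\[
t_1:=(\det\hat E)^2\det\hat A_0\simeq|\zeta|^{4\nu}|\theta|^{2\nu'}\,,\qquad t_2:=t\,t_1\simeq|\zeta|^{4\nu-2}|\theta|^{2\nu'}
\]
are therefore analytic near $\zeta=0$. Let $s:=4\nu+2\nu'$. Then $\rho^{-s}t_1(\rho\zeta)$ and $\rho^{2-s}t_2(\rho\zeta)$ extend analytically to $\rho=0$. There they are homogeneous polynomials of degrees $s$ and $s-2$, positive for $\theta\ne0$. Let $g(\rho,\theta,\eta)$ be the square root of their quotient. For $\rho>0$ it equals $\rho^{-1}t(\rho\zeta)^{-1/2}$. So the first term on the right of~\eqref{eq:symbol} is $\sqrt t\simeq x$. Finally $\sigma=t+O(1)$ by Lemma~\ref{lem:block}.
\end{proof}

\subsubsection{A nondegenerate set of frequencies}

We use logarithmic coordinates, because a change of the sides $n_\alpha$ is then a translation. Exponentials and logarithms of vectors are taken componentwise. Let $\mathbf 1:=(1,\dots,1)$ and
\[
\Phi(y):=g(0,e^y,0)\,,\qquad\Phi_x(y):=g(1/x,e^y,x/\sqrt\lambda)\,.
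\]
We have $\Phi(y+s\mathbf 1)=e^s\Phi(y)$ and $\Phi(y)\gtrsim\sum_\alpha e^{y_\alpha}$. For every $b\in(0,\infty)^d$, the function $\Phi(y)-b\cdot y$ thus has a minimum on $\R^d$. So the range of $\nabla\Phi$ contains an open set. By Sard's theorem there is a point $y^0$ where $H:=\nabla^2\Phi(y^0)$ is invertible. Moving it along $\mathbf 1$, we may assume that $\Phi(y^0)=1$.

We fix $\kappa>0$ such that $|Hz|_\infty\ge2\kappa|z|$ for all $z$. We then fix $r>0$ such that $\|\nabla^2\Phi-H\|\le\kappa/2$ on the cube
\[
\BB:=y^0+[-4r,4r]^d\,.
\]
The function $\Phi_x$ tends to $\Phi$ in $C^2(\BB)$ as $1/x+x/\sqrt\lambda\to0$. When this quantity is small, we have
\begin{equation}
\label{eq:hessian}
\|\nabla^2\Phi_x-H\|\le\kappa\ \text{ on }\BB\,,
\end{equation}
and, for every frequency with positive components such that $y:=\log(x\theta)\in\BB$,
\begin{equation}
\label{eq:symbollog}
\sqrt{\sigma(\theta)}=x/\Phi_x(y)+O(1/x)\,.
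\end{equation}

\subsubsection{Counting the eigenvalues}

\begin{lemma}
\label{lem:count}
There are constants $0<c_0\le1/25$ and $c_1\ge1$ such that~\eqref{eq:hessian} and~\eqref{eq:symbollog} hold for $c_1\le x\le c_0\sqrt\lambda$, and such that the following is true for every box. Let
\[
x\le\bar x\le\min(e^rx,\,c_0\sqrt\lambda)\,,\qquad c_1(1+x^2/n)\le\ell\le c_0x\,.
\]
Then the number of frequencies with $\log(\bar x\theta)\in\BB$ and $|\sqrt{\sigma(\theta)}-x|\le\ell$ is $\gtrsim\ell\,n^d/x^{d+1}$.
\end{lemma}
\begin{proof}
We take $c_0$ small and $c_1$ large, so that $\Phi_{\bar x}$ is close to $\Phi$. Consider the segments $y^0+y'+[-2r,2r]\mathbf 1$, where $y'$ ranges over a small fixed ball of $\mathbf 1^\perp$. Along each of them, $\Phi_{\bar x}$ is uniformly Lipschitz and goes from below $e^{-r}$ to above $e^{3r/2}$. Since $1\le\bar x/x\le e^r$, the set
\[
Y:=\big\{y\in y^0+[-3r,3r]^d\ \big|\ |\Phi_{\bar x}(y)-\bar x/x|\le\ell/(8x)\big\}
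\]
has a volume $\gtrsim\ell/x$. Near $\BB$, the points $\log(\bar x\theta)$ form a product grid with steps $\lesssim x/n\le\ell/(c_1x)$. So the number of grid cells that meet $Y$ is $\gtrsim(\ell/x)(n/x)^d$. For $c_1$ large, the lower corner $y$ of such a cell lies in $\BB$ and satisfies $|\Phi_{\bar x}(y)-\bar x/x|\le\ell/(4x)$. Then $\Phi_{\bar x}(y)\ge3/4$ and $|\bar x/\Phi_{\bar x}(y)-x|\le\ell/3$. We conclude with~\eqref{eq:symbollog}.
\end{proof}

\subsubsection{Separating the eigenvalues}

From now on, $X$ is a positive number such that
\begin{equation}
\label{eq:X}
X\le\min\big(n^{d/(d+1)},\,c_0\sqrt\lambda\big)\,.
\end{equation}
Lemma~\ref{lem:count} provides points $\sqrt{\sigma(\theta)}$ in windows of bounded length as long as $x\le\sqrt n$. Beyond $\sqrt n$ the windows are long, and the points in a window might coincide. The next lemma rules this out for most boxes. Since $X\le n^{3/4}$, we have for $\sqrt n\le x\le X$ and $u:=x/X$
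\begin{equation}
\label{eq:scales}
1/x\le x/n\le n^{-1/8}\,u^{3/2}\,.
\end{equation}

\begin{lemma}
\label{lem:separate}
For $\beta\in(0,1)$ there is $\varrho=\varrho(\beta)\in(0,1]$ with the following property. Let $0<a\le c_0$, let $n$ be large enough in terms of $a$, and let $X$ satisfy~\eqref{eq:X}. Then at least $(1-\beta)n^d$ boxes of size $n$ satisfy:
\begin{itemize}
\item[(P)] For every $x\in[\sqrt n,X]$, with $u:=x/X$ and $\ell:=a\,x\,u^{5/4}$, the interval $[x-\ell,x+\ell]$ contains at least $\varrho\ell$ points $\sqrt{\sigma(\theta)}$ at mutual distances at least $a\,u^{3/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
We draw the sides $n_\alpha$ independently and uniformly in $\{n,\dots,2n-1\}$. We call a \emph{scale} a number $\bar x=\bar uX\ge\sqrt n$ with $\bar u\in\{1,e^{-r},e^{-2r},\dots\}$. Fix a scale and set $\bar n:=n/\bar x$ and $\bar s:=a\bar u^{3/2}$. For $n$ large, \eqref{eq:scales} gives $1/\bar x\le\bar x/n\le\bar s$.

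For a vector $j$ of positive integers, let $\theta_j:=(2\pi j_\alpha/n_\alpha)_\alpha$ and $y_j:=\log(\bar x\theta_j)$. We say that a pair $j\ne j'$ is \emph{close} if $y_j,y_{j'}\in\BB$ and $|\sqrt{\sigma(\theta_j)}-\sqrt{\sigma(\theta_{j'})}|<\bar s$. This requires all the components of $j$ and $j'$ to be $\simeq\bar n$. By~\eqref{eq:symbollog}, it also requires
\begin{equation}
\label{eq:close}
|\Phi_{\bar x}(y_j)-\Phi_{\bar x}(y_{j'})|\lesssim\bar s/\bar x\,.
\end{equation}

The vector $z:=y_j-y_{j'}=\log j-\log j'$ is not random, and $|z|\simeq|j-j'|/\bar n$. Choose $\alpha$ such that $|(Hz)_\alpha|\ge2\kappa|z|$, freeze the other sides and regard $n_\alpha$ as a real variable. The values of $n_\alpha\in[n,2n)$ for which $y_j,y_{j'}\in\BB$ form an interval. On it,
\[
\frac{\partial}{\partial n_\alpha}\big(\Phi_{\bar x}(y_j)-\Phi_{\bar x}(y_{j'})\big)=-\frac1{n_\alpha}\int_0^1\big(\nabla^2\Phi_{\bar x}(y_{j'}+sz)\,z\big)_\alpha\,ds\,.
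\]
By~\eqref{eq:hessian}, this derivative has a constant sign and a modulus at least $\kappa|z|/(2n)$. So~\eqref{eq:close} confines $n_\alpha$ to an interval of length $\lesssim n\bar s/(\bar x|z|)$. The pair is thus close with probability
\[
\lesssim\frac{\bar s}{\bar x\,|z|}+\frac1n\lesssim\frac{\bar s}{\bar x}\,\frac{\bar n}{|j-j'|}\,.
\]
Since $d\ge2$, the sum of $\bar n/|j-j'|$ over the relevant pairs is $\lesssim\bar n^{2d}$. The number $\mathcal P$ of ordered close pairs therefore has an expectation $\lesssim\bar n^{2d}\bar s/\bar x$. The sum of $\bar u^{1/4}$ over all scales is bounded. By Markov's inequality, with probability at least $1-\beta$ we have at every scale
\begin{equation}
\label{eq:pairs}
\mathcal P\lesssim\beta^{-1}\,\bar u^{-1/4}\,\bar n^{2d}\,\bar s/\bar x=\beta^{-1}\,a\,\bar u^{5/4}\,\bar n^{2d}/\bar x\,.
\end{equation}

Take such a box, a point $x\in[\sqrt n,X]$, and the scale such that $x\le\bar x<e^rx$. By~\eqref{eq:scales} we have $\ell\ge a\,n^{1/8}x^2/n$, so Lemma~\ref{lem:count} applies for $n$ large. It provides $\mathcal N\gtrsim\ell\,\bar n^d/x$ frequencies, and $\mathcal N\gtrsim\ell$ because $x^{d+1}\le n^d$. Estimate~\eqref{eq:pairs} reads $\mathcal P\lesssim\beta^{-1}\ell\,\bar n^{2d}/x^2$. Tur\'an's theorem states that a graph with $\mathcal N$ vertices and at most $\mathcal P/2$ edges has an independent set of size at least $\mathcal N^2/(\mathcal N+\mathcal P)$. Here this size is $\gtrsim\beta\ell$, with a constant independent of $a$. The corresponding points are at mutual distances at least $\bar s\ge au^{3/2}$.
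\end{proof}

\subsection{Stagnation of the Krylov method}
\label{sub:lower}

Given $\beta$, we take $\varrho$ from Lemma~\ref{lem:separate}. We then fix $a\in(0,c_0]$ so small that
\begin{equation}
\label{eq:a}
13\,a\,u^{1/4}\,\log\frac{4e}{a\varrho\,u^{3/2}}\le\frac1{16}\qquad\text{for all }0<u\le1\,.
\end{equation}
We shall use Bernstein's inequality~\cite[Chapter~11]{Boas:1954}: if $F$ is entire of exponential type at most $b$ and $|F|\le\Lambda$ on $\R$, then $|F^{(m)}|\le b^m\Lambda$ on $\R$.

\begin{lemma}
\label{lem:flat}
Let $\omega_0>0$ be small enough in terms of $\beta$. Let $X$ satisfy~\eqref{eq:X} and be large enough in terms of $\omega_0$ and $\beta$. Assume that $X\le\sqrt n$ or that the box satisfies (P). Let $k:=\lfloor\omega_0X/12\rfloor$ and $\omega:=12k/X$. If $q$ is a real polynomial with
\[
\deg q\le k\,,\qquad q(0)=1\,,\qquad\|q(N_SM^{-1})G_*\|\le\|G_*\|
\]
in one of the two norms, then $|q(z)-1|\lesssim\sqrt\omega\,z$ for $0\le z\le(2\omega)^{-2}$.
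\end{lemma}
\begin{proof}
Note that $\omega_0/2\le\omega\le\omega_0$, and that $n\ge X$ is large as well.

\paragraph{Values of $q$ on the spectrum}
Each block of $G_*$ is $N^{-1/2}$ times the unit vector of the source node. Let $p$ be an eigenvector of $\hat M^{-1}\hat N_S$ for $\sigma(\theta)$, of Euclidean norm one. Lemma~\ref{lem:laplace} gives $\|\nabla p\|_0^2\lesssim\|p\|_0^2/\sigma(\theta)$, so the entries of $p$ differ from one another by $O(\sigma(\theta)^{-1/2})$. If $\sigma(\theta)$ exceeds a suitable constant $c_2$, they all have a modulus $\gtrsim1$. Now $p^*q(\hat N_S\hat M^{-1})\hat G_*=q(\sigma(\theta))\,p^*\hat G_*$. Summing over the blocks, we get
\begin{equation}
\label{eq:l2}
\sum_{\theta\,:\,\sigma(\theta)\ge c_2}q(\sigma(\theta))^2\lesssim N\,.
\end{equation}

\paragraph{An entire function of small type}
Let $\psi(s):=6(s-\sin s)/s^3$. This even entire function has type one, $\psi(0)=1$ and $0<\psi(s)\le12/s^2$ on $\R$. It decreases on $[0,\infty)$. Indeed, $-\psi'$ has the sign of $s-3\sin s/(2+\cos s)$, whose derivative is $(1-\cos s)^2/(2+\cos s)^2$. We set
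\[
w(x):=\Big(\frac{\sin(3x/X)}{3x/X}\Big)^{4k}\psi(\omega x)\,,\qquad F(x):=q(x^2)\,w(x)\,,\qquad\Lambda:=\max_{[0,X]}|F|\ge1\,.
\]
Both $w$ and $F$ are even and entire of type at most $2\omega$, and $0\le w\le1$ on $\R$. The product formula for the sine gives $0\le\sin s/s\le e^{-s^2/6}$ on $[0,\pi]$, so that
\begin{equation}
\label{eq:gauss}
w(x)\le\exp\big(-\omega x^2/(2X)\big)\qquad\text{for }0\le x\le\pi X/3\,.
\end{equation}
Let $x\ge X$ and $s:=3x/X\ge3$. Chebyshev's bound on the growth of a polynomial outside $[-X/3,X/3]$ gives
\[
|q(x^2)|\le(2s)^{2k}\,\frac{\Lambda}{(\sin1)^{4k}\,\psi(\omega X/3)}\,,\qquad\text{while}\quad w(x)\le s^{-4k}\,\psi(\omega X/3)\,.
\]
As $3\sin^21>2$, we obtain $|F|\le\Lambda$ on all of $\R$. Bernstein's inequality thus applies to $F$ with $b=2\omega$. Let $x_*\in[0,X]$ be such that $|F(x_*)|=\Lambda$.

\paragraph{Location of the maximum}
We claim that $x_*\le\sqrt n$. Otherwise we apply (P) at $x_*$, with $u=x_*/X$ and $\ell=ax_*u^{5/4}$. By~\eqref{eq:scales}, $\ell\ge an^{1/8}$, so that $\omega\ell\ge1$. Let $m:=\lceil12\omega\ell\rceil\le13\omega\ell$. We may assume $13\omega_0\le\varrho$. Keeping one point of (P) in every $\lfloor\varrho\ell/m\rfloor$, we get $m$ nodes $\sqrt{\sigma(\theta)}$ in $[x_*-\ell,x_*+\ell]$ with gaps at least
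\[
s_*:=a\,u^{3/2}\varrho\,\ell/(2m)\,.
\]
We interpolate $F$ at these nodes by a polynomial of degree $m-1$. The error at $x_*$ is at most
\[
\Lambda\,(2\omega\ell)^m/m!\le\Lambda\,(e/6)^m\le\Lambda/2\,.
\]
The sum of the moduli of the Lagrange basis polynomials at $x_*$ is at most
\[
\sum_{i=1}^m\frac{(\ell/s_*)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(2\ell/s_*)^{m-1}}{(m-1)!}\le\Big(\frac{4e}{a\varrho\,u^{3/2}}\Big)^m\le\exp(\omega x_*u/16)\,,
\]
where we used $m^m/m!\le e^m$ and~\eqref{eq:a}. Since $a\le1/25$, the nodes lie in $[x_*/2,\pi X/3]$. By~\eqref{eq:l2} and~\eqref{eq:gauss}, we have $|F|\lesssim\sqrt N\exp(-\omega x_*u/8)$ at each of them. As $x_*u=x_*^2/X\ge n^{1/4}$, we arrive at
\[
\Lambda\lesssim n^{d/2}\exp(-\omega\,n^{1/4}/16)\,.
\]
For $n$ large this contradicts $\Lambda\ge1$.

\paragraph{Size of the maximum}
Let $h:=1/(8\omega)$ and $x:=\max(x_*,h)$. For $X$ large we have $x\le\min(X,\sqrt n)$. For $\omega_0$ small, Lemma~\ref{lem:count} applies with $\bar x=x$ and $\ell=c_0h$. Since $d\le3$, it provides $\gtrsim hN/x^4$ frequencies, and they all satisfy $\sigma(\theta)\ge h^2/4\ge c_2$. By~\eqref{eq:l2}, one of the points $x'=\sqrt{\sigma(\theta)}$ satisfies $|q(x'^2)|\lesssim x^2/\sqrt h$. We also have $w(x')\lesssim(\omega x)^{-2}$, so that $|F(x')|\lesssim\omega^{-3/2}$. Finally $|x'-x_*|\le2h$, and Bernstein's inequality gives
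\[
\Lambda\le|F(x')|+2\omega\Lambda\cdot2h=|F(x')|+\Lambda/2\,,\qquad\text{hence}\quad\Lambda\lesssim\omega^{-3/2}\,.
\]

\paragraph{Behaviour near the origin}
The functions $F$ and $w$ are even and equal to $1$ at $0$. Bernstein's inequality for the second derivative gives
\[
|F(x)-1|\le2\omega^2\Lambda x^2\lesssim\sqrt\omega\,x^2\,,\qquad|w(x)-1|\le2\omega^2x^2\,.
\]
For $|x|\le1/(2\omega)$ we have $w(x)\ge1/2$, and the lemma follows from $q(x^2)=F(x)/w(x)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}\,(ii) and (iii)}
For (ii), we take $X:=\min(n^{d/(d+1)},c_0\sqrt\lambda)$ and the boxes given by Lemma~\ref{lem:separate}. For (iii), we take $X:=\min(\sqrt n,c_0\sqrt\lambda)$ and any box. Assume first that $X$ is large, and let $q$ be as in Lemma~\ref{lem:flat}.

For $\rho>0$, let $G'$ be the part of $G_*$ carried by the frequencies $|\theta|>\rho$. By~\eqref{eq:weyl}, we have $\|G_*-G'\|\lesssim\rho^{d/2}\|G_*\|$. The eigenvalues in the blocks of $G'$ are $\lesssim\rho^{-2}$. If $\omega_0$ is small in terms of $\rho$, Lemma~\ref{lem:flat} and the equivalence of the two norms give
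\[
\|q(N_SM^{-1})G'-G'\|\lesssim\sqrt{\omega_0}\,\rho^{-2}\,\|G_*\|\,.
\]
The blocks being orthogonal, we obtain
\[
\|q(N_SM^{-1})G_*\|\ge\|q(N_SM^{-1})G'\|\ge\big(1-O(\rho^{d/2})-O(\sqrt{\omega_0}\,\rho^{-2})\big)\,\|G_*\|\,.
\]
We choose $\rho$, and then $\omega_0$, so that the last factor exceeds $\delta$. No admissible polynomial of degree at most $k$ then reaches the tolerance, so $\It(G_*)\ge k+1\ge\omega_0X/12$. This holds as soon as $X$ exceeds some $X_0(\delta,\beta)$. For $X\le X_0$, every box satisfies $\It(G_*)\ge1\ge X/X_0$. We conclude with $N\simeq n^d$.\QED

\begin{remark}
The tolerance $\delta$ may be arbitrarily close to $1$, the local coarse spaces may be arbitrarily rich, and $M=S_1$ is allowed. Loosening the inner tolerance or changing the thresholds therefore modifies the constants but not the exponent.
\end{remark}

\section{Inner iteration for a layered beam}
\label{sec:beam}

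With heterogeneous coefficients, the order $N$ given by~\eqref{eq:rank} cannot be improved. The example below needs no periodicity of the decomposition, and it applies to any preconditioner that is spectrally equivalent to $S_1$. It is made of stiff layers that act as pistons: they can move as a whole, but no local solve can move them.

Let $J$ be even, $\Omega:=(0,4J)\times(0,1)^{d-1}$ and $\lambda=\infty$. The beam is free at $x_1=0$ and clamped at $x_1=4J$. It slides on the lateral faces, where only the normal component of the velocity is set to zero. For $1\le j\le J$ and a parameter $\Gamma\ge4$, we take
\[
\mu=\Gamma^j\ \text{ on the stiff layer }4j-4<x_1<4j-1\,,\qquad\mu=1\ \text{ on the soft layer }4j-1<x_1<4j\,.
\]
We use Taylor-Hood elements again.

\begin{assumption}
\label{as:beam}
\
\begin{itemize}
\item All the unit cubes of $\Omega$ carry the same fixed mesh, in which each element has a vertex interior to the cube.
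\item The velocities of each subdomain are supported in a slab $s\le x_1\le s+1$, and each element meets a bounded number of subdomains.
\item $M_A$ is spectrally equivalent to $A$, and $M$ is any SPD matrix spectrally equivalent to $S_1$, with constants independent of $J$ and $\Gamma$.
\end{itemize}
\end{assumption}
The condition on the vertices holds after one barycentric subdivision. The last item holds for the GenEO method with fixed thresholds, by Lemma~\ref{lem:gamma}. The first two items imply $N\simeq J$. In this section the hidden constants are independent of $J$ and $\Gamma$.

\begin{theorem}
\label{th:beam}
Let Assumption~\ref{as:beam} hold and let $0<\delta<1$. If $\Gamma$ is large enough, independently of $J$, there is a right hand side $G$ such that, in the $N_S^{-1}$ norm,
\[
\boxed{\It(G)\ge J/2\gtrsim N\,.}
\]
\end{theorem}
\begin{proof}
Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $M^{-1}N_S$. Up to constants, they are the min-max values of $(Sp,p)/(S_1p,p)$.

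\paragraph{Upper bounds on the eigenvalues}
We use~\eqref{eq:bubble} for the edges that start from a vertex interior to a cube. The coefficient $\mu$ is constant on the support of their basis functions, and each element has $d$ independent such edges. Hence
\[
(S_1p,p)\gtrsim\mathcal E(p):=\int_\Omega\mu^{-1}|\nabla p|^2\,.
\]
Constants are not in the kernel of $B^T$ because of the free end, so $S_1$ is SPD. Let $m_i$ be the mean of $p$ on the $i$-th soft layer. We apply Poincar\'e's inequality on each soft layer, and on the union of each stiff layer with the adjacent soft ones. This gives
\[
(Sp,p)\lesssim\int_\Omega\mu^{-1}p^2\lesssim\mathcal E(p)+\sum_{i=1}^Jm_i^2\,,\qquad|m_i-m_{i-1}|^2\lesssim\Gamma^i\,\mathcal E(p)\quad(i\ge2)\,.
\]
Let $1\le j\le J$, and impose the $J-j+1$ conditions $m_1=0$ and $m_i=0$ for $i>j$. Summing geometric series, we get $\sum_im_i^2\lesssim\Gamma^j\mathcal E(p)$. Therefore $\sigma_{J-j+2}\lesssim\Gamma^j$.

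\paragraph{Lower bounds on the eigenvalues}
Let $p_0=0$ and $p_1,\dots,p_J\in\R$. Let $p$ be the continuous function of $x_1$ which equals $p_{i-1}$ on $[4i-4,4i-3]$, is affine on $[4i-3,4i-2]$ and equals $p_i$ on $[4i-2,4i]$. The boundary terms vanish in the integration by parts, so $(Bv,p)=\int p'v_1$. If the slab of a subdomain overlaps the zone $4i-3<x_1<4i-2$, it lies inside the $i$-th stiff layer. Its velocities then satisfy
\[
|(Bv,p)|\le|p_i-p_{i-1}|\,\|\partial_1v_1\|_0\le|p_i-p_{i-1}|\,\Gamma^{-i/2}\,(Av,v)^{1/2}\,.
\]
By~\eqref{eq:S1var}, $(S_1p,p)\lesssim\sum_i\Gamma^{-i}(p_i-p_{i-1})^2$.

Now let $v$ be the axial velocity with $v_1(4J)=0$, $v_1'=0$ on the stiff layers and $v_1'=p_i$ on the $i$-th soft layer. It is an admissible finite element function, with $|(Bv,p)|=\sum_ip_i^2$ and $(Av,v)=2\sum_ip_i^2$. So $(Sp,p)\ge\frac12\sum_ip_i^2$. On the space of dimension $J-j+1$ where $p_i=0$ for $i<j$, the quotient is thus $\gtrsim\Gamma^j$. Altogether,
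\[
\Gamma^j\lesssim\sigma_{J-j+1}\lesssim\Gamma^{j+1}\qquad\text{for }1\le j\le J-1\,.
\]

\paragraph{Choice of the right hand side}
The odd values of $j$ give eigenvalues $z_0<\dots<z_k$ with $k=J/2-1$ and $z_{i+1}\ge\Gamma'z_i$, where $\Gamma'\gtrsim\Gamma$. Let $l_i$ be the value at $0$ of the Lagrange basis polynomial of $z_i$. For $\Gamma'>2$,
\[
|l_i|=\prod_{s>i}\frac1{1-z_i/z_s}\ \prod_{s<i}\frac1{z_i/z_s-1}\le(\Gamma'-1)^{-i}\prod_{s\ge1}\frac1{1-\Gamma'^{-s}}\,.
\]
So $\Sigma:=\sum_i|l_i|<1/\delta$ for $\Gamma$ large, uniformly in $k$. Following Greenbaum~\cite{Greenbaum:1979}, we take $G:=N_S\sum_i(|l_i|/\Sigma)^{1/2}\,p^{(i)}$, where the $p^{(i)}$ are $N_S$-orthonormal eigenvectors for the $z_i$. Then $\|G\|=1$. If $\deg q\le k$ and $q(0)=1$, we have
\[
1=\sum_il_i\,q(z_i)\le\Sigma\,\Big(\sum_i\frac{|l_i|}\Sigma\,q(z_i)^2\Big)^{1/2}=\Sigma\,\|q(N_SM^{-1})G\|\,.
\]
The residual is larger than $\delta$, whence $\It(G)\ge k+1=J/2$.
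\end{proof}

\begin{remark}
The contrast in this example is $\Gamma^J$. The proof also shows that the largest eigenvalue of $M^{-1}N_S$ is at least proportional to the contrast.
\end{remark}

\section{Removing the inner iteration}
\label{sec:direct}

The lower bounds concern the way $N_S^{-1}$ is applied, and not $N_S$ itself. We return to the algebraic setting of \S~\ref{sec:method}, with $S_1$ SPD.

\subsection{A coupled coarse problem}

Since $S_0$ has low rank, $N_S$ can be inverted by the Sherman-Morrison-Woodbury formula. Nataf and Tournier considered this in a preliminary version of~\cite{NT:2023}. It leads to the dense matrix $A_0+B_0^TM^{-1}B_0$. For the lightweight preconditioner, this dense matrix is a Schur complement of a sparse one.

\begin{lemma}
\label{lem:direct}
Let $M$ be given by~\eqref{eq:light}. The system
\begin{equation}
\label{eq:coupled}
\boxed{\begin{pmatrix}A_0+B_0^TLB_0&-B_0^TZ\\-Z^TB_0&-E\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}B_0^TLG\\-Z^TG\end{pmatrix}}
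\end{equation}
has a unique solution, and $N_S^{-1}G=L(G-B_0y)+Zz$. The coarse unknowns of subdomains $i$ and $j$ are coupled only if $R_iAR_j^T\ne0$ or if some dual subdomain meets both dual subdomains $i$ and $j$.
\end{lemma}
\begin{proof}
The matrix is symmetric with one positive and one negative definite diagonal block, so it is invertible. Let $p:=L(G-B_0y)+Zz$. The second row says that $Zz=Q(G-B_0y)$, that is $Mp=G-B_0y$. The first row says that $A_0y=B_0^Tp$, that is $B_0y=S_0p$. Hence $N_Sp=G$. The columns of $B_0$ and $Z$ attached to subdomain $i$ are supported in the dual subdomain $i$. As $L$ and $S_1$ are sums of matrices supported in single dual subdomains, the sparsity pattern follows.
\end{proof}

\subsection{Setup and application}

The setup of~\cite{NT:2023} is completed by two steps:
\begin{enumerate}
\item In each subdomain, apply $L_i\tilde D_i\tilde R_i$ to the columns of $B_0$ that meet it. This gives the sparse matrix $LB_0$.
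\item Assemble and factorize the matrix of~\eqref{eq:coupled}, of order $\dim(V_0)+\dim(\tilde W_0)$.
\end{enumerate}
Algorithm~\ref{alg:direct} then applies $N_S^{-1}$ exactly, with one round of local solves and one coarse solve. By Lemma~\ref{lem:gamma}, the condition number of $N_S^{-1}S$ is bounded in terms of $k_0\tau$, $\tilde k_1$ and the equivalence constants of $M_A$ and $A$ only.

\begin{algorithm}[ht]
\caption{Application of $N_S^{-1}$ without inner iteration}
\label{alg:direct}
\begin{algorithmic}
\STATE INPUT: $G$ \qquad OUTPUT: $p=N_S^{-1}G$
\STATE 1. Compute $p_1:=LG$ by local solves
\STATE 2. Solve eq.~\eqref{eq:coupled} with the right hand side $(B_0^Tp_1,\,-Z^TG)$
\STATE 3. Set $p:=p_1-(LB_0)\,y+Zz$
\end{algorithmic}
\end{algorithm}

\section{Conclusion and outlook}
\label{sec:conclusion}

The robustness of the GenEO Schur complement preconditioner does not extend to the inner iteration that applies it. Under Assumption~\ref{as:periodic}, the inner count for a point source in a homogeneous material is of order $\min(\sqrt{\lambda/\mu},N^{1/(d+1)})$ on most periodic boxes. For a layered beam with exponentially large contrast, it can be of order $N$. Both effects disappear when the two coarse problems are solved as one.

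Several questions remain. We have not proved the exponent $1/(d+1)$ for each individual box, in particular for the cube, where we obtain $1/(2d)$, nor for other boundary conditions. We have not tracked the dependence of the constants on the size of the local meshes and on the overlap. Our lower bounds concern inner solves run to a tolerance, and they do not cover a flexible outer method with a fixed number of inner steps. Nor do they cover the steel-rubber test of~\cite{NT:2023}, whose materials, boundary conditions and right hand sides are different. Finally, Algorithm~\ref{alg:direct} trades iterations for a larger coarse factorization, and this trade remains to be measured in large scale computations.

\end{document}
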